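# Dueling Bandits Are No Harder than Ordinary Bandits, but the Sparring Conjecture Is False

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparring plays a dueling or factored bandit problem by handing each coordinate of the action to its own ordinary bandit algorithm. Ailon, Karnin and Joachims conjectured that its regret is essentially the combined regret of those algorithms. We disprove the conjecture: two copies of UCB have regret at least $T^{1/2-o(1)}$ on every noisy two-armed instance with a positive gap. We then prove that the conjectured bound holds for *every* algorithm once it is placed inside a universal wrapper. The loss is a numerical constant, for all action sets, utility functions and horizons. As a consequence, utility-based dueling bandits with a linear, logistic or probit link are equivalent, instance by instance and up to constants, to Gaussian bandits with an unknown baseline. Additive factored bandits likewise reduce to their factors, whatever structure each factor has.

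## 1 Introduction

We study whether an ordinary bandit algorithm can be reused when its actions are only one part of what is played. Consider a search engine that compares two rankers and observes which one the user prefers. Or consider a web page whose advertisement and layout are chosen by separate systems that observe the same click. The first is a dueling bandit problem [19] and the second is a factored bandit problem [20]. In both, the reward seen by one learner is the quality of its own action plus a baseline that moves as the other learner improves.

Algorithms for ordinary bandits exploit many kinds of structure, such as linearity, smoothness and unimodality. One would like to import them without a new analysis. The simplest attempt is *sparring*, which runs one algorithm per coordinate and ignores the moving baseline. Ailon et al. [1] found that it performs very well, and conjectured that its regret is bounded by the combined regret of the component algorithms, up to a small overhead.

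The reductions they could analyze lose a factor of $\log T$, or need finitely many arms and pay an additive term quadratic in their number. Zimmert and Seldin [20] observed that this term dominates at realistic horizons, and that sparring exposes each learner to rewards that are not i.i.d. They avoided both problems with a dedicated algorithm for finite action sets.

We show that the problem with sparring is real, and that it can be removed without opening the black box. Our contributions are as follows.

1. We give a wrapper that makes any stochastic bandit algorithm robust to an adversarial baseline. The wrapped algorithm observes an *exactly* stationary Gaussian bandit, and its costs grow by a constant factor (Theorem 1).
2. Sparring of wrapped algorithms satisfies the conjectured bound. With a converse reduction, this shows that dueling bandits and ordinary bandits with an unknown baseline admit the same regret bounds up to constants (Theorem 2).
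3. In additive factored bandits, the regret is at most a constant times the sum of the regrets of arbitrary algorithms for the factors. The constant does not depend on the number of factors (Theorem 3).
4. Without the wrapper the conjecture is false. Sparring with UCB has regret at least $T^{1/2-o(1)}$, for every exploration parameter and every gap in $(0,1)$ (Theorem 4).

Section 2 defines the models and Section 3 describes the wrapper. Section 4 contains the theorems. Section 5 relates them to earlier work, and Section 6 discusses their limits. The longer proofs are in the appendix.

## 2 Problem Setting

### 2.1 Ordinary bandits

Let $\mathcal A$ be an arbitrary action set and $f:\mathcal A\to\mathbb R$ a bounded function with gaps $\Delta(a)=\sup f-f(a)$. We write $f(P)=\mathbb E_{a\sim P}f(a)$. In the *Gaussian bandit* $f$, playing $a$ yields $f(a)$ plus independent $\mathcal N(0,1)$ noise. Let $R_T(\mathsf A,f)=\mathbb E\sum_{t\le T}\Delta(a_t)$ be the pseudo-regret of an algorithm $\mathsf A$, and put
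$$\overline R_T(\mathsf A,f)=\sup_{\xi\in\mathbb R}R_T(\mathsf A,f+\xi).$$
The two quantities coincide for algorithms that are unaffected by a common shift of the rewards, such as UCB. Some allowance for shifts is necessary, because comparisons cannot distinguish $f$ from $f+\xi$, whereas knowing the baseline can turn logarithmic regret into bounded regret [5]. Remark 1 covers algorithms that tolerate only bounded shifts.

### 2.2 Dueling and factored bandits

In a *utility-based dueling bandit* the learner plays a pair $(A_t,B_t)$, and $A_t$ wins with probability $\nu(f(A_t)-f(B_t))$ for a known link $\nu$. The regret is
$$\operatorname{Reg}_T=\tfrac12\,\mathbb E\sum_{t\le T}\big(\Delta(A_t)+\Delta(B_t)\big).$$
The linear link is $\nu(x)=(1+x)/2$, with $f$ taking values in $[0,1]$. In sparring, a left algorithm chooses $A_t$ and a right algorithm chooses $B_t$. The winner receives $+1$ and the loser $-1$.

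In an *additive factored bandit* the action set is $\mathcal A^1\times\dots\times\mathcal A^L$. Rewards lie in $[-1,1]$ and have conditional mean $\sum_\ell f_\ell(a_\ell)$. The regret $\operatorname{Reg}_T$ is the usual pseudo-regret.

**Definition 1.** A link $\nu$ is *regular* on a compact interval $J$ if it is real analytic on $J$, has positive derivative there, and maps $J$ into $(0,1)$.

The logistic and probit links are regular on every compact interval. The linear link is regular on compact subintervals of $(-1,1)$.

### 2.3 Moving baselines

From the viewpoint of a single coordinate, both problems are instances of the following game. In round $t$ an adversary picks a baseline $b_t$. It may depend on the entire past, but not on the learner's fresh randomization in that round. The learner plays $A_t$ and observes $r_t\in[-1,1]$. Given the past, the baseline and this randomization,
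$$\mathbb E[r_t\mid\cdots]=\gamma f(A_t)+b_t, \tag{1}$$
where $\gamma\in(0,1]$ is known. For finitely many arms this is the stochastically constrained adversary of Wei and Luo [18].

## 3 Algorithms

A randomized comparison between two actions cancels the baseline. Comparing every proposed action with one fixed reference therefore gives a stationary problem, but the reference incurs linear regret. Replacing the reference shifts all later rewards and invalidates what the algorithm has learned. Restarting after each replacement is what costs a factor of $\log T$ in [1]. Estimating the shift leaves an error that persists through the next epoch, and an arbitrary algorithm need not tolerate that.

Our wrapper, *Baseline Resampling* (BR), makes this error part of a legitimate stationary instance. It pretends that the rewards carry a single unknown Gaussian shift. Whenever the reference changes, it redraws the shift from its posterior given the data that the algorithm has seen. Such a redraw, which is a Gibbs sampling step, leaves the law of the data unchanged. The estimation error supplies the randomness of the redraw.

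This needs estimates that are exactly Gaussian. The first two routines produce them. Their arguments $P,Q$ are finitely supported distributions on $\mathcal A$.

> **Algorithm 1: $\operatorname{Coin}(P,Q)$**
> 1. Draw a uniform sign $e\in\{\pm1\}$.
> 2. Play an action drawn from $P$ if $e=1$, and from $Q$ otherwise. Observe $r$.
> 3. Return $+1$ with probability $(1+er)/2$, and $-1$ otherwise.

> **Algorithm 2: $\operatorname{Gauss}(P,Q,\rho)$**
> 1. Set $\beta=2\sqrt\rho/\gamma$. If $\beta>1$, return the average of $k=\lceil\beta^2\rceil$ calls to $\operatorname{Gauss}(P,Q,\rho/k)$.
> 2. Draw $X$ with density proportional to $\exp(-x^2/2+\beta|x|)$, and then $N\sim\operatorname{Poisson}(2\beta|X|)$.
> 3. Call $\operatorname{Coin}(P,Q)$ a total of $N$ times. If every result equals $\operatorname{sign}X$, return $X/\sqrt\rho$. Otherwise go to line 2.

Lemma 1 shows that the output has law $\mathcal N(f(P)-f(Q),1/\rho)$.

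We call the interactions with the environment *rounds* and the interactions with the wrapped algorithm *steps*.

> **Algorithm 3: $\operatorname{BR}(\mathsf A)$, with parameters $a_0\in\mathcal A$ and $m\in\mathbb N$**
>
> Set $P_0=\delta_{a_0}$, $\bar y_0=0$ and $n_i=2^im$. For $i=0,1,2,\dots$:
> 1. For $j=1,\dots,i$, let $D_{ij}=\operatorname{Gauss}\big(P_j,P_{j-1},\,n_j(2/3)^{i-j}\big)$.
> 2. Draw $Z_i\sim\mathcal N\big(0,(3/4)^i/n_i\big)$ and set $\Lambda_i=\bar y_i+\sum_{j=1}^i2^{-(i-j+1)}D_{ij}+Z_i$.
> 3. Run epoch $i+1$, which has $n_i$ steps. In step $s$, obtain $a_s$ from $\mathsf A$, play it once and discard the reward. Then give $\mathsf A$ the reward $y_s=\Lambda_i+\operatorname{Gauss}(\delta_{a_s},P_i,1)$.
> 4. Let $P_{i+1}$ be the empirical distribution of the actions $a_s$ in this epoch. Let $\bar y_{i+1}$ be the sum of all $y_s$ so far, divided by $n_{i+1}$.

The wrapper never restarts $\mathsf A$ and does not need the horizon. Unless stated otherwise, $m=1$ and $a_0$ is an independent copy of the first action of $\mathsf A$.

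## 4 Analysis

We first state the guarantee for the wrapper and derive the two reductions from it. We then show that sparring fails without it.

### 4.1 Upper bound for Baseline Resampling

**Theorem 1.** *Fix an algorithm $\mathsf A$, an action $a_0$ and $m\ge1$, and run $\operatorname{BR}(\mathsf A)$ in any environment satisfying (1). The sequence $(a_s,y_s)_{s\ge1}$ has the same law as a run of $\mathsf A$ in the Gaussian bandit $f-f(a_0)+\xi$, where $\xi\sim\mathcal N(0,1/m)$ is drawn once at the start. Moreover, for every $T$ and every cost $\phi:\mathcal A\to[0,\infty)$, the actions $A_t$ that are actually played satisfy*
$$\mathbb E\sum_{t\le T}\phi(A_t)\le\frac{1250}{\gamma^2}\Big(m\,\phi(a_0)+\mathbb E\sum_{s\le T}\phi(a_s)\Big).$$

*Proof sketch.* The full proof is in Appendix B.

**Step 1.** The variable $\Lambda_i$ has exactly the posterior law of the shifted mean reward of $P_i$.

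**Step 2.** It follows by induction over epochs that the simulation is exact.

**Step 3.** An epoch that lies $k$ epochs in the past has weight of order $2^{-k}$ in $\Lambda_i$. It can therefore be revisited with geometrically decreasing precision, and each of its actions is replayed $O(1)$ times in expectation. ∎

Take $\phi=\Delta$ and the default parameters. Since $\mathbb E\Delta(a_0)\le\overline R_T(\mathsf A,f)$, we obtain
$$\mathbb E\sum_{t\le T}\Delta(A_t)\le 2500\,\gamma^{-2}\,\overline R_T(\mathsf A,f). \tag{2}$$

**Remark 1.** Suppose that $f$ takes values in $[0,1]$ and that $T\ge2$ is known. Taking $m=\lceil2\log T\rceil$ gives $\mathbb P(|\xi|>1)\le2/T$. The right side of (2) can then be replaced by a constant times $\gamma^{-2}\big(\sup_{|\xi|\le2}R_T(\mathsf A,f+\xi)+\log T\big)$.

### 4.2 Dueling bandits

**Theorem 2.** *Let $\mathcal A$ be any action set.*

*(a) Under the linear link, sparring of $\operatorname{BR}(\mathsf A)$ against $\operatorname{BR}(\mathsf B)$ satisfies, for all algorithms $\mathsf A,\mathsf B$, all $f$ and all $T$,*
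$$\operatorname{Reg}_T\le1250\,\big(\overline R_T(\mathsf A,f)+\overline R_T(\mathsf B,f)\big).$$

*(b) Let $\nu$ be regular on $J=[-D,D]$. There is a constant $C=C(\nu,D)$ with the following two properties, each holding simultaneously for all $T$ and all $f$ whose differences lie in $J$.*

- *Every Gaussian bandit algorithm $\mathsf A$ yields a dueling algorithm with $\operatorname{Reg}_T\le C\,\overline R_T(\mathsf A,f)$.*
- *Every dueling algorithm yields a Gaussian bandit algorithm $\mathsf A$ with $\overline R_T(\mathsf A,f)\le C\operatorname{Reg}_T$.*

*Proof.* (a) The wrappers randomize independently. The left one therefore faces (1) with $\gamma=1$ and $b_t=-f(B_t)$, and the right one with $b_t=-f(A_t)$. Apply (2) to both and average.

(b) Let $\gamma=1/(2\max\{1,D\})$. By Lemma 2, repeated duels of a pair $(a,b)$ can be converted into one sign with mean $\gamma(f(a)-f(b))$. The expected number of repetitions is bounded by a constant, and we always use at least one. Let two copies of $\operatorname{BR}(\mathsf A)$ spar on the converted duels. The first $T$ real duels belong to the first $T$ converted duels, so (2) gives the first claim.

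Conversely, pull $a$ and $b$ in the Gaussian bandit $f+\xi$. The first reward is the larger one with probability $\Phi\big((f(a)-f(b))/\sqrt2\big)$, where $\Phi$ is the standard normal distribution function. This is a regular link that does not involve $\xi$. Lemma 2 converts it into a duel with link $\nu$, and the same accounting gives the second claim. ∎

The equivalence holds for each $f$ separately. Minimax, Bayesian and instance-dependent bounds, both upper and lower, thus transfer between the two models for every class of utilities.

### 4.3 Factored bandits

**Theorem 3.** *In an additive factored bandit, run $\operatorname{BR}(\mathsf A_\ell)$ on factor $\ell$ and give every wrapper the common reward. For all algorithms $\mathsf A_1,\dots,\mathsf A_L$ and all $T$,*
$$\operatorname{Reg}_T\le2500\sum_{\ell=1}^L\overline R_T(\mathsf A_\ell,f_\ell).$$
*Suppose instead that rewards lie in $[0,1]$ and have mean $\nu\big(\sum_\ell f_\ell(a_\ell)\big)$, where $\nu$ is known and regular on a known interval $J$ containing these sums. Then the same bound is attainable with a constant that depends only on $\nu$ and $J$.*

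*Proof.* Wrapper $\ell$ faces (1) with $\gamma=1$ and $b_t=\sum_{k\ne\ell}f_k(A_{t,k})$. The regret is the sum of the regrets of the factors, so (2) applies.

With a link, round each reward randomly to $\{0,1\}$. Choose $\gamma\le1$ with $\gamma J\subseteq[-\frac12,\frac12]$. Repeat each joint action until Lemma 2 produces a sign with mean $\gamma\sum_\ell f_\ell(a_\ell)$, and give this sign to the wrappers. The accounting is as in Theorem 2(b), with an extra factor of $\max_J\nu'$. ∎

The choice $\nu=\exp$ covers products of qualities, including rank-1 bandits [11], when the mean rewards are bounded away from $0$ and $1$.

### 4.4 Lower bound

Suppose that an arm has been played $n$ times before round $t$, with outcomes $\pm1$ summing to $S$. We call $\sigma=(n,S)$ its *state*. The algorithm $\operatorname{UCB}(\alpha)$ plays an arm that maximizes
$$I_\sigma(t)=\frac Sn+\sqrt{\frac{\alpha\log t}{n}},$$
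with index $+\infty$ when $n=0$ and ties broken arbitrarily. The choice $\alpha=8$ is UCB1 [2], whose regret in a stationary problem is $O(\log T)$.

**Theorem 4.** *Let $\alpha>0$ and $0<\Delta<1$. Consider two arms with utilities $\Delta$ and $0$ under the linear link. There is $C=C(\alpha,\Delta)$ such that, for all sufficiently large $T$, sparring of two copies of $\operatorname{UCB}(\alpha)$ satisfies*
$$\operatorname{Reg}_T\ge\sqrt T\,\exp\big(-C(\log T)^{2/3}\big).$$

*Proof sketch.* The full proof is in Appendix C.

Each player has tried the bad arm only $O(\log T)$ times, so that arm has few possible states. With probability $1/\operatorname{polylog}T$ both players hold the same state, and then plan to retry the arm at almost the same time. Their timing is separated only by the random walk formed by the duels of the good arm against itself. With probability $T^{-1/2-o(1)}$ this walk is near zero at the critical moment and the two trials overlap.

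The bad arm now meets itself and wins half of its duels, which is much better than its record. Both players raise their estimates and keep playing it for $\Omega(T)$ rounds. ∎

## 5 Comparison to Prior Work

### 5.1 Dueling bandits

The closest work is that of Ailon et al. [1]. Their Doubler reduction applies to any action set, and we take from it the use of the previous epoch's actions as the reference. Doubler restarts the base algorithm in every epoch. This preserves polynomial worst-case rates but turns $\log^pT$ into $\log^{p+1}T$. Their MultiSBM reduction needs a finite set of $K$ arms and has an additive term of order $\sum_{a\neq a^*} K/\Delta(a)$ [20]. Theorem 2 has neither loss and also covers nonlinear links.

Sparring is known to work when the players are themselves robust to adversaries. Dudík et al. [7] use this to obtain $\sqrt T$ rates. Zimmert and Seldin [21] obtain $O(\sum_{a\neq a^*}\log T/\Delta(a))$ by sparring with Tsallis-INF, and Saha and Gaillard [16] extend this to Condorcet winners. These results concern specific algorithms. They give no way to import, for example, the bounds for unimodal [6] or linear [14] bandits, whose logarithmic term can be far smaller than a sum over all arms. Theorem 4 shows that being a good stochastic algorithm does not suffice for sparring.

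Wang et al. [17] reduce reinforcement learning from preferences to learning from rewards. Their reduction requires a base algorithm that tolerates small reward errors, and its query cost depends on the complexity of the reward class. Our simulation is exact and does not refer to a class.

Hansen et al. [10] showed in a pricing game that independent UCB learners can end up with correlated experiments. Theorem 4 rests on a related effect. Here it persists under noise, as a rare event that forces polynomial expected regret.

### 5.2 Factored bandits and moving baselines

The algorithm of [20] handles all uniformly identifiable rewards on finite atomic sets. Theorem 3 assumes more about how the factors combine. In exchange, it allows each factor to have any structure and any algorithm.

Cancelling a baseline by randomization is a known idea [9, 13, 20]. Algorithm 1 is essentially the one-point reduction of Kirschner and Krause [12], followed by rounding. These works design algorithms for finite, linear or kernel models, whereas Theorem 1 applies to every model with a fixed action set.

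Algorithm 2 uses the Poisson device from exact simulation [3]. Approximate conversions of coins into Gaussians appear in average-case complexity [4], and Bernoulli factories [15] have been used for black-box reductions in mechanism design [8]. To our knowledge, changing the reference by posterior resampling is new.

## 6 Discussion

We have shown that the Sparring conjecture is false as stated, and that the reduction it was meant to provide exists. Up to constants, comparisons cost nothing beyond the loss of the baseline.

The results have limits. The constant in Theorem 1 is large and has not been optimized. The wrapper needs bounded rewards and a known link, and for nonlinear links the constant depends on the range of the utilities. It does not cover general uniformly identifiable rewards or preferences without utilities, where a change of reference does more than shift the means. Finally, Theorem 4 is only a lower bound, and we have not proved that the exponent $1/2$ is tight.

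## A Auxiliary Lemmas

**Lemma 1.** *Assume (1), and condition on everything that precedes a call to $\operatorname{Gauss}(P,Q,\rho)$. The output has law $\mathcal N(f(P)-f(Q),1/\rho)$. For every $\phi\ge0$, the expected total cost of the actions played during the call is at most*
$$32\,\gamma^{-2}\max\{\rho,\sqrt\rho\}\,\big(\phi(P)+\phi(Q)\big).$$

*Proof.* The sign $e$ is independent of the baseline. Each result of $\operatorname{Coin}(P,Q)$ therefore has conditional mean $\mu=\gamma(f(P)-f(Q))/2$ given the past. Since the results take only two values, they are i.i.d., whatever the adversary does.

Let $\beta\le1$. Given $X=x$, the number of results that differ from $\operatorname{sign}x$ is Poisson with mean
$$2\beta|x|\cdot\frac{1-\mu\operatorname{sign}x}{2}=\beta|x|-\beta\mu x .$$
So $x$ is accepted with probability $e^{-\beta|x|+\beta\mu x}$, and an accepted value has density proportional to $e^{-x^2/2+\beta\mu x}$. Its law is $\mathcal N(\beta\mu,1)$. As $\beta\mu=\sqrt\rho\,(f(P)-f(Q))$, the output has the stated law.

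Let $G\sim\mathcal N(0,1)$ and $M=\mathbb Ee^{\beta|G|}$. An attempt succeeds with probability $e^{\beta^2\mu^2/2}/M\ge1/M$, and it uses $2\beta\,\mathbb E[|G|e^{\beta|G|}]/M$ rounds in expectation. Since $\mathbb E[|G|e^{|G|}]<4$, Wald's identity bounds the expected number of rounds by $8\beta$.

For $\beta>1$, averaging gives the stated law and uses at most $8\lceil\beta^2\rceil\le16\beta^2$ rounds in expectation. In both cases the expected number of rounds is at most $64\gamma^{-2}\max\{\rho,\sqrt\rho\}$. Each round has conditional expected cost $(\phi(P)+\phi(Q))/2$. ∎

**Lemma 2.** *Let $\nu$ and $\tilde\nu$ be regular on $J$. There is a procedure that, for unknown $x\in J$, turns independent $\operatorname{Bernoulli}(\nu(x))$ samples into one $\operatorname{Bernoulli}(\tilde\nu(x))$ sample. Its expected number of samples is bounded uniformly over $J$.*

*Proof.* Nacu and Peres [15] prove the following. If $h$ is real analytic on a closed subinterval of $(0,1)$ and takes values in $(0,1)$, then an $h(p)$-coin can be simulated exactly from $p$-coins, and the number of tosses has exponential tails uniformly on that interval. Apply this to $h=\tilde\nu\circ\nu^{-1}$ on $\nu(J)$. ∎

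We use four standard facts about a simple random walk $U$ started at $0$.

- **(W1)** $\mathbb P(\max_{s\le n}|U_s|\ge a)\le2e^{-a^2/(2n)}$.
- **(W2)** $\mathbb P(\exists s:|U_s|\ge a+bs)\le2e^{-2ab}$ for $a,b>0$.
- **(W3)** $\mathbb P(U_n=y)\le n^{-1/2}$. For fixed $K$ and large $n$, this probability is at least $c_Kn^{-1/2}$ if $|y|\le K\sqrt n$ and $y\equiv n\pmod 2$.
- **(W4)** $\mathbb P(\max_{s\le n}|U_s|\le a)\ge e^{-Cn/a^2}$ for $a\ge2$ and $n\ge a^2$.

**Lemma 3.** *Fix $c>0$. Let $\lambda=\log T$, $\varepsilon=c/\lambda$ and $w=\lceil\lambda^{2/3}\rceil$. Let $cT\le n\le T$, $|y|\le4\sqrt T$ and $y\equiv n\pmod2$. There is $C=C(c)$ such that, for large $T$,*
$$\mathbb P\big(U_n=y\text{ and }|U_s|\le w/2+\varepsilon s\text{ for all }s\le n\big)\ge T^{-1/2}e^{-C\lambda^{2/3}}.$$

*Proof.* Put $s_0=\lceil\varepsilon^{-2}\rceil$ and $s_1=\lceil\lambda^4\rceil$. By (W4), the walk stays within $w/2$ until time $s_0$ with probability at least $e^{-C\lambda^{2/3}}$. By (W2) with $a=\varepsilon s_0$ and $b=\varepsilon$, it then obeys the constraint until time $s_1$ with conditional probability at least $1/2$. Since $|U_{s_1}|\le s_1$, (W3) shows that it subsequently ends at $y$ with conditional probability $\Omega(T^{-1/2})$.

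From the product of these bounds we subtract the probability of a violation after time $s_1$. By (W1) that is at most $\sum_{s>s_1}2e^{-\varepsilon^2s/2}=e^{-\Omega(\lambda^2)}$, which is negligible. ∎

## B Proof of Theorem 1

**Step 1: the posterior.** Let $g=f-f(a_0)$. In the *ideal process*, $\xi\sim\mathcal N(0,1/m)$ is drawn once and $\mathsf A$ runs in the Gaussian bandit $g+\xi$. The first $i$ epochs contain $n_i-m$ steps. Let $\bar g_i$ be the sum of $g(a_s)$ over these steps, divided by $n_i$.

Each action is a function of the earlier rewards and the random seed of $\mathsf A$. Given the seed and the first $i$ epochs, $\xi$ therefore has law $\mathcal N(\bar y_i-\bar g_i,1/n_i)$. Writing $d_i=g(P_i)-\bar g_i$, we get the conditional law
$$\xi+g(P_i)\sim\mathcal N(\bar y_i+d_i,\,1/n_i). \tag{3}$$

We have $d_0=0$ and $\bar g_i=(\bar g_{i-1}+g(P_i))/2$. Hence $d_i=\frac12\big(f(P_i)-f(P_{i-1})+d_{i-1}\big)$, which unrolls to
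$$d_i=\sum_{j=1}^i2^{-(i-j+1)}\big(f(P_j)-f(P_{j-1})\big).$$

Now consider Algorithm 3, conditionally on everything up to the end of epoch $i$. By Lemma 1, the variables $D_{i1},\dots,D_{ii},Z_i$ are independent Gaussians. Thus $\Lambda_i$ is Gaussian with mean $\bar y_i+d_i$ and variance
$$\sum_{k=0}^{i-1}\frac{4^{-(k+1)}}{n_i2^{-k}(2/3)^k}+\frac{(3/4)^i}{n_i}=\frac1{n_i}\Big(\frac14\sum_{k=0}^{i-1}(3/4)^k+(3/4)^i\Big)=\frac1{n_i}.$$
This is the law in (3).

**Step 2: exact simulation.** Put $\xi_i=\Lambda_i-g(P_i)$. By Step 1, given the seed and the first $i$ epochs, $\xi_i$ has the same law as $\xi$ has in the ideal process. By Lemma 1, each reward $y_s$ in epoch $i+1$ has conditional law $\mathcal N(g(a_s)+\xi_i,1)$ given everything before it.

So the conditional law of epoch $i+1$, given the seed and the earlier epochs, is the same in both processes. Induction on $i$ proves the first claim.

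**Step 3: cost.** Every step uses at least one round. Since $\phi\ge0$, it suffices to bound the cost incurred up to the end of step $T$. The schedule of top-level calls to Gauss up to that point is deterministic. We apply Lemma 1 to each call and collect the coefficients of each of its arguments.

The discarded play and the first argument of the call in step $s$ contribute at most $33\gamma^{-2}\phi(a_s)$.

The distribution $P_j$ occurs as an argument in three ways:

- in at most $n_j$ calls of precision $1$ during epoch $j+1$;
- in the calls $D_{ij}$ with $i\ge j$;
- in the calls $D_{i,j+1}$ with $i\ge j+1$.

For $\rho=n_j(2/3)^k$ we have $\max\{\rho,\sqrt\rho\}\le n_j(2/3)^{k/2}$, and $\sum_{k\ge0}(2/3)^{k/2}<6$. The total contribution of $P_j$ is therefore at most
$$32\gamma^{-2}(n_j+6n_j+6n_{j+1})\,\phi(P_j)=608\,\gamma^{-2}n_j\,\phi(P_j).$$

For $j=0$ this equals $608\gamma^{-2}m\phi(a_0)$. For $j\ge1$ it equals $1216\gamma^{-2}$ times the sum of $\phi(a_s)$ over epoch $j$, and it arises only if that epoch ends before step $T$. Since $1216+33\le1250$, the theorem follows. ∎

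## C Proof of Theorem 4

Arm 1 is the better arm. A round is *mixed* if the players choose different arms, and *double* if both choose arm 2. We write $I_1,I_2$ for a player's two indices. Positive constants $c,C$ depend only on $\alpha$ and $\Delta$ and may change from line to line. In Steps 1 and 2 they do not depend on the parameter $x$, which is then fixed at a large value.

**Step 1: a favorable start.** Consider the following outcomes in the first $2x$ rounds. Arm 1 wins every mixed round, the right player wins every double round, and the players take turns winning when both play arm 1.

Along this history both arm-1 sums are at least $-1$, so $I_1(t)\ge0$ once $\alpha\log t\ge1$. The left player always loses with arm 2, and hence plays it at most $C\log x$ times. The right player wins with arm 2 at most that often, and so also plays it at most $C\log x$ times. There is therefore an interval $[t_1,t_1+2q]\subseteq[x,2x]$ with $q\ge x/(C\log x)$ in which both play only arm 1.

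At the end of this interval, $I_2\le I_1\le C\sqrt{(\log x)/x}$. Within it, $I_2$ increases at a rate of at least $c/(x\log x)$. For large $x$, the arm-2 states $\sigma$ held at round $t_1$ thus satisfy
$$I_\sigma(t)\le-c/\log^2x\qquad\text{for }t_1\le t\le t_1+q. \tag{4}$$

From now on we condition on this history for the rounds before $t_1$ only. Its probability is positive and does not depend on $T$.

**Step 2: avoiding early double rounds.** Until the next double round, we generate outcomes from three independent i.i.d. sequences. Each player has one sequence for the mixed rounds in which it plays arm 2. This sequence determines its successive arm-2 states, which we call its *path*. The third sequence consists of fair signs and gives the left player's outcomes when both play arm 1. Let $W_t$ be the sum of its first $t-t_1$ terms.

A path is *admissible* if all its states satisfy $S\le B-\Delta n/2$. Here $B=C_0\log x$, and $C_0$ is a sufficiently large constant.

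**Claim.** *Let $x$ be large, and fix any two admissible paths. With probability at least $0.9$ over $W$, no double round occurs from $t_1$ on, and at every round $t\ge t_1$ each player has played arm 2 at most $C\log t$ times and has $|I_1(t)|\le t^{-1/4}$.*

*Proof.* By (W1), with probability at least $0.95$ we have $|W_t|\le t^{2/3}$ for all $t\ge t_1$. Assume this, and let $\tau$ be the first double round from $t_1$ on.

We prove the two bounds by induction for $t\le\tau$. If both arm-2 counts are $O(\log t)$, then the arm-1 counts are $t-O(\log t)$ and the arm-1 sums are $\pm W_t+O(\log t)$. Hence $|I_1(t)|\le t^{-1/4}\le\Delta/4$. Playing arm 2 in an admissible state then requires $B/n+\sqrt{\alpha(\log t)/n}\ge\Delta/4$, which forces $n\le C\log t$. This closes the induction.

Define $F_\sigma(t)=tI_\sigma(t)-\sqrt{\alpha t\log t}$. For $t\le\tau$, a player whose arm-2 state is $\sigma$ has
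$$t\,(I_2-I_1)=F_\sigma(t)\mp W_t+O(\log t), \tag{5}$$
with the upper sign for the left player. Moreover,
$$F_\sigma'(t)=I_\sigma(t)+\frac12\sqrt{\frac{\alpha}{n\log t}}-O\Big(\sqrt{\frac{\log t}{t}}\Big),\qquad\text{so}\qquad|F'_\sigma(t)|\le C\sqrt{\log t}. \tag{6}$$

Suppose that $\tau<\infty$. By (4), neither player chooses arm 2 up to round $t_1+q$, so $\tau-t_1\ge\tau/(C\log\tau)$. Among the $C\log\tau$ rounds before $\tau$ there is one in which both play arm 1. Let $\sigma$ and $\sigma'$ be the left and right arm-2 states in that round.

For each player, the left side of (5) is nonpositive in that round. It is nonnegative, with the same state, when the player next chooses arm 2, which happens by round $\tau$. Since $W$ changes by one per round, (6) gives
$$|F_\sigma(\tau)-W_\tau|\le\log^2\tau,\qquad|F_{\sigma'}(\tau)+W_\tau|\le\log^2\tau. \tag{7}$$

We bound the probability of (7) for $\tau\in[y,2y]$. The fixed paths offer at most $C\log^2y$ pairs $(\sigma,\sigma')$ with counts at most $C\log y$. For a given pair, (7) implies
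$$|I_\sigma(\tau)|,\ |I_{\sigma'}(\tau)|\le y^{-1/4}\qquad\text{and}\qquad|F_\sigma(\tau)+F_{\sigma'}(\tau)|\le2\log^2(2y).$$
Indices increase with time, so the first condition confines $\tau$ to an interval. On that interval, (6) gives $F_\sigma',F'_{\sigma'}\ge c/\log y$. The second condition then leaves at most $C\log^3y$ possible values of $\tau$, and these values do not depend on $W$.

By (W3), each such value satisfies (7) with probability at most $C(\log y)^{5/2}/\sqrt y$. The total for $[y,2y]$ is at most $(\log y)^8/\sqrt y$. The sum over $y=t_1,2t_1,4t_1,\dots$ is below $0.05$ when $x$ is large. ∎

Fix such an $x$. Let $T$ be large and write $\lambda=\log T$.

**Step 3: reaching the same state.** Define $H_\sigma=\max\{-S,0\}^2/(\alpha n)$. Then
$$I_\sigma(t)\ge\sqrt{\alpha/n}\,\big(\sqrt{\log t}-\sqrt{H_\sigma}\big),\quad\text{with equality if }S\le0. \tag{8}$$
A win does not increase $H_\sigma$. A loss leaves it at zero if $S>0$. If $S\le0$, a loss increases it by
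$$\frac{n(2|S|+1)-S^2}{\alpha n(n+1)}\in\Big[\frac{|S|}{\alpha n},\ \frac1\alpha\Big].$$

Prescribing $O(\log x)$ outcomes brings the two paths to a common state, by equalizing their numbers of wins and of losses. After that the paths are independent and identically distributed. Their increments have mean $-\Delta$, so by Hoeffding's inequality each is admissible with probability at least $1/2$ if $C_0$ is large.

Stop a path when $H_\sigma$ first reaches $\lambda-2/\alpha-\log3$. If it is admissible up to that point, the stopping state has $c\lambda\le n\le C\lambda$ and $S\le-\Delta n/3$. There are at most $C\lambda^2$ such states, so one of them is reached admissibly with probability at least $c\lambda^{-2}$. Require both paths to do so and then to record one more loss. This has probability at least $c\lambda^{-4}$.

Call the resulting state $\sigma^*=(n^*,S^*)$, and set
$$t_0=\exp(H_{\sigma^*}),\qquad\delta=\min\{1,\Delta/(3\alpha)\},\qquad t_2=\lceil t_0e^{-\delta/2}\rceil .$$
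These quantities are deterministic, and $cT\le t_0\le T/3$. Every earlier state on either path has $H_\sigma\le\log t_0-\delta$.

Extend both paths by losses and apply the Claim. On its event, a player can hold $\sigma^*$ at round $t$ only if $t\ge T^c$. For $T^c\le t\le t_2$, (8) gives $I_{\sigma^*}(t)\le-c/\lambda<I_1(t)$. So arm 2 is not played in state $\sigma^*$ before round $t_2$, and the artificial extension is not used.

In contrast, every earlier state has index at least $c/\lambda>I_1(t)$ throughout $[t_0e^{-3\delta/4},t_2]$. This interval is longer than $n^*$, so both players hold $\sigma^*$ at round $t_2$.

The total outcomes of the two players sum to zero. Their arm-1 sums at round $t_2$ are therefore $-S^*+V_{t_2}$ and $-S^*-V_{t_2}$, for an integer $V_{t_2}=W_{t_2}+O(\lambda)$. By Chebyshev's inequality, $|W_{t_2}|\le2\sqrt T$ with probability at least $3/4$. We conclude that
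$$\mathbb P\big(\text{both players hold }\sigma^*\text{ at round }t_2\text{, and }|V_{t_2}|\le3\sqrt T\big)\ge c\lambda^{-4}. \tag{9}$$
We condition on any history in this event.

**Step 4: arriving together.** While both players choose arm 1, $V_t$ continues as a simple random walk. Let $N_t=t-1-n^*$ be their common arm-1 count, and define
$$h(t)=\sqrt{\alpha N_t\log t}-S^*-N_tI_{\sigma^*}(t).$$
The *margin* $N_t(I_1-I_2)$ equals $h(t)+V_t$ for the left player and $h(t)-V_t$ for the right player. Both keep playing arm 1 as long as $|V_t|<h(t)$.

By (8), on $[t_2,2t_0]$ we have
$$h'(t)=\frac12\sqrt{\frac{\alpha}{n^*\lambda}}\,\Big(\log\frac{t_0}t-1+o(1)\Big)\in\Big[-\frac C\lambda,-\frac c\lambda\Big].$$
Also $h(t_0)=\Theta(\sqrt{T\lambda})$. Let $w=\lceil\lambda^{2/3}\rceil$, and let $t_3$ be the first round after $t_2$ with $h(t_3)\le w$. Then $t_0\le t_3=(1+o(1))t_0$, and
$$h(t_3-s)\ge w-1+cs/\lambda\qquad\text{for }0\le s\le t_3-t_2 .$$

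Continue $V$ as a simple random walk up to round $t_3$. Apply Lemma 3 to its reversal $U_s=V_{t_3-s}-V_{t_3}$, with endpoint $V_{t_2}$ or $V_{t_2}-1$ according to parity. With probability at least
$$T^{-1/2}e^{-C\lambda^{2/3}}, \tag{10}$$
we have $|V_t|<h(t)$ on $[t_2,t_3]$ and $V_{t_3}\in\{0,1\}$. In that case both players still hold $\sigma^*$ at round $t_3$, with margins in $[w-2,w+1]$.

**Step 5: locking in.** In the continuation constructed below, the arm-1 sums remain $O(\lambda)$. Hence $I_1\le C\sqrt{\lambda/T}$ for both players.

Suppose that a player has played arm 2 another $j\ge1$ times since round $t_3$, with outcomes summing to $z$. Because $t\ge t_0$, we have $S^*+\sqrt{\alpha n^*\log t}\ge0$. Using $n^*=\Theta(\lambda)$,
$$(n^*+j)\,I_2\ge z+\sqrt{\alpha\log t}\,\big(\sqrt{n^*+j}-\sqrt{n^*}\big)\ge z+2\psi(j),\qquad\psi(j)=c_1\min\{j,\sqrt{j\lambda}\},$$
for a constant $c_1>0$. For a sufficiently small constant $c_2\in(0,1/2)$ and $1\le j\le c_2T$, we also have $(n^*+j)I_1\le\psi(j)$. In this range of $j$,
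$$\text{the player chooses arm 2 again whenever }z>-\psi(j). \tag{11}$$

Starting at round $t_3$, prescribe the following outcomes.

1. The right player wins until the left player switches to arm 2. The left margin falls by at least one per round, so this takes at most $w+2$ rounds. The right margin stays positive and is at most $2w+3$.
2. The left player wins until the right player also switches. By (11), the left player stays on arm 2. The right margin falls by at least one per round, so this takes between $1$ and $2w+4$ rounds.
3. For an even constant number $k_1$ of rounds, the players win alternately, starting with the right player. Both values of $z$ stay nonnegative, so by (11) all these rounds are double.

Each prescribed outcome has probability at least $(1-\Delta)/2$. Together they have probability at least $e^{-C\lambda^{2/3}}$.

Let $z_k$ be the right player's net outcome after $k$ consecutive double rounds. Then $z_{k_1}=0$, and the later increments are fair signs. The left player's net outcome on arm 2 exceeds $-z_k$, and its count $j$ exceeds $k$. By (11), both players stay on arm 2 as long as $|z_k|<\psi(k)$ and $k\le c_2T/2$.

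By (W2), and by (W1) on dyadic blocks, the probability that $|z_k|\ge\psi(k)$ for some $k_1<k\le T$ is at most
$$2e^{-2c_1^2k_1}+C\lambda\,e^{-c_1^2\lambda/4}.$$
This is below $1/2$ when $k_1$ and $T$ are large.

Combining this with (9), (10) and Step 1, there are at least $\lfloor c_2T/2\rfloor$ double rounds before round $T$ with probability at least $T^{-1/2}e^{-C\lambda^{2/3}}$. Each of them has regret $\Delta$, which proves the theorem. ∎
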